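# Sharp limits of gap function descent for equilibrium problems with nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descent method of Bigi and Passacantando solves equilibrium problems by linearizing and penalizing the nonlinear constraints. We study how far its assumptions and its speed can be improved. First, convergence is proved under a condition weaker than both strict ∇-monotonicity and their concavity type assumption. For data with Lipschitz gradients in dimension at least two, this condition is necessary if convergence must hold for all parameters, constraints and skew-symmetric affine perturbations. Next, assume the concavity type condition, Lipschitz gradients, the Euclidean regularizer, geometrically decreasing regularization parameters, and penalization parameters which decrease no faster. Then the worst-case number of iterations for accuracy τ has exact order τ⁻³, and another line search reduces it to O(τ⁻²). For every C³ regularizer with positive definite Hessian, a planar problem shows that no step sizes and no nonincreasing regularization parameters can beat τ⁻². Finally, the parameters selected in the original tests can require a number of iterations exponential in the square root of a Lagrange multiplier.

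**Keywords.** Equilibrium problems, gap function, exact penalization, iteration complexity, lower bounds.

## 1 Introduction

Given a closed convex set $C\subseteq\mathbb R^n$ and a bifunction $f$, the *equilibrium problem* asks to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{EP}$$

Descent methods reduce a gap function by moving from $x$ towards a minimizer $y_\alpha(x)$ of $f(x,\cdot)+\alpha h(x,\cdot)$, where $h$ is a regularizer. Two assumptions are commonly used to prove their convergence. One is strict ∇-monotonicity [6],

$$\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle>0\quad\text{whenever } x\ne y. \tag{1}$$

The other is the concavity type condition

$$f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0, \tag{2}$$

which was combined with decreasing values of $\alpha$ in [1], following [11]. Neither implies the other, and a systematic comparison of such conditions is given in [4]. Building on [8], Bigi and Passacantando [2] linearized the constraints, added an exact penalty and proved convergence under (2), without a rate. Further methods based on the same gap function appear in [3].

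The complexity bounds we know for linearized constraints concern monotone variational inequalities and the weak (dual) gap. An $O(\tau^{-2})$ bound is proved in [10]. The lower bounds in [9] use dimensions growing with $1/\tau$, and they have order $\tau^{-1}$ when the Lipschitz constant is fixed. Extragradient methods attain this order with exact projections [7]. These results do not tell whether descent along $y_\alpha(x)-x$ can be made equally fast. It is also known that best-response dynamics can cycle in strictly monotone games [12], but this does not identify the bifunctions for which the method of [2] works.

We address both questions. In Section 2 the penalized gap function and its rate of decrease are split into comparable terms. Section 3 derives the exact condition for convergence of the unmodified algorithm under perturbations, and then the upper bounds $O(\tau^{-3})$ and $O(\tau^{-2})$. Section 4 gives the matching lower bounds and shows the cost of updating the two parameters together. Its main result, Theorem 4.2, covers all step sizes and all smooth nondegenerate regularizers. Most of the examples start from the planar rotation, the classical obstruction to the projection method (see [5]). The lower bounds concern methods moving along $y_\alpha(x)-x$, not arbitrary algorithms.

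We keep the basic assumptions of [2]:

- $C=\{y\in D: c_i(y)\le0,\ i=1,\dots,m\}$, where $D$ is a bounded polyhedron with linearly independent equality constraints and the $c_i$ are convex and $C^2$. Some $\hat y\in D$ satisfies all the inequality constraints strictly.
- $f$ is $C^1$, and for $x\in D$ the function $f(x,\cdot)$ is convex and vanishes at $x$.
- $h$ is $C^1$, and for $x,y\in D$ the function $h(x,\cdot)$ is strictly convex, $h(x,x)=0$, $\nabla_yh(x,x)=0$ and $\langle\nabla_xh(x,y)+\nabla_yh(x,y),y-x\rangle\ge0$.

Conditions (1) and (2) are understood on $D\times D$. The norm $\|\cdot\|$ is Euclidean, and the *Euclidean regularizer* is $h(x,y)=\|y-x\|^2/2$.

## 2 Gap functions

Set $g_i(x,y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle$ and

$$P(x)=\{y\in D:g_i(x,y)\le0,\ i=1,\dots,m\}\supseteq C.$$

Given $\alpha,\varepsilon>0$ and $p\in[1,\infty]$, let $\ell=f+\alpha h$ and let $y_\alpha(x)$ minimize $\ell(x,\cdot)$ over $P(x)$. The gap function, the constraint violation and the penalized gap function are

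$$\varphi_\alpha(x)=-\ell(x,y_\alpha(x)),\qquad v(x)=\|(\max\{0,c_i(x)\})_i\|_p,\qquad \psi(x)=\varphi_\alpha(x)+v(x)/\varepsilon.$$

When $x\in D$ is understood, we write $y=y_\alpha(x)$ and $d=y-x$. Let $\lambda$ be a multiplier vector of the linearized constraints. Let $\lambda^+$ be obtained by replacing $\lambda_i$ with $0$ when $c_i(x)\le0$, and let $q$ be the exponent conjugate to $p$.

We use three facts from [2, Lemmas 2.1 and 2.2, Theorem 2.2]: $x$ solves (EP) if and only if $d=0$; the map $y_\alpha$ is continuous; and

$$\limsup_{t\downarrow0}\,[\varphi_\alpha(x+td)-\varphi_\alpha(x)]/t\le-\langle\nabla_x\ell(x,y),d\rangle. \tag{3}$$

Accuracy is measured by the continuous function

$$e(x)=\max\Big\{v(x),\ \max_{w\in C}\,[-f(x,w)]\Big\},$$

whose zeros in $D$ are the solutions.

For arbitrary $x,w\in D$ define

$$N_f(x,w)=\langle\nabla_xf(x,w)+\nabla_yf(x,w),w-x\rangle,\qquad B_f(x,w)=\langle\nabla_yf(x,w),w-x\rangle-f(x,w),$$

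and likewise $N_h$ and $B_h$. Convexity gives $B_f\ge0$, and $B_h>0$ off the diagonal. Moreover $N_h\ge0$, and (2) reads $N_f\ge B_f$. Omitted arguments stand for $(x,y_\alpha(x))$. Finally, set

$$S=v(x)/\varepsilon-\langle\nabla_y\ell(x,y),d\rangle,\qquad \Theta=N_f+\alpha N_h+S.$$

Both are continuous in $x$.

**Lemma 2.1.** *Let $x\in D$, $0<\alpha\le\bar\alpha$ and $\varepsilon>0$. Then*

*a) $\psi(x)=B_f+\alpha B_h+S$ and $\limsup_{t\downarrow0}[\psi(x+td)-\psi(x)]/t\le-\Theta$;*

*b) $S\ge(1/\varepsilon-\|\lambda^+\|_q)\,v(x)$, and $\|\lambda\|_1\le\Lambda$ with $\Lambda$ independent of $x$, $\alpha$ and $\varepsilon$;*

*c) $-f(x,w)\le\psi(x)+\alpha\operatorname{diam}(D)\|\nabla_yh(x,y)\|$ for all $w\in C$.*

**Proof.** a) The identity follows from the definitions. Since $y\in P(x)$, we have $c_i(x+td)\le(1-t)c_i(x)+o(t)$, and hence $v(x+td)\le(1-t)v(x)+o(t)$. Now use (3) and

$$\Theta=\langle\nabla_x\ell(x,y),d\rangle+v(x)/\varepsilon.$$

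b) Let $\mathcal L(z,w)=\ell(z,w)+\sum_i\lambda_ig_i(z,w)$. The point $y$ minimizes $\mathcal L(x,\cdot)$ over $D$, with value $\ell(x,y)$. The optimality condition in the direction $x-y$ and complementarity give

$$-\langle\nabla_y\ell(x,y),d\rangle\ge-\sum_i\lambda_ic_i(x)\ge-\|\lambda^+\|_q\,v(x).$$

Since $g_i(x,\hat y)\le c_i(\hat y)<0$, we also have $\sum_i\lambda_i|c_i(\hat y)|\le\ell(x,\hat y)-\ell(x,y)$, which is uniformly bounded.

c) Convexity of $f(x,\cdot)$, optimality of $y$ over $P(x)\supseteq C$ and $B_h\ge0$ give

$$-f(x,w)\le-f(x,y)+\alpha\langle\nabla_yh(x,y),w-y\rangle\le\varphi_\alpha(x)+\alpha\langle\nabla_yh(x,y),w-x\rangle.\qquad\square$$

Rates require the following additional assumption.

**(A)** *$\nabla f$ and $\nabla h$ are Lipschitz continuous on $D\times D$, and $h(x,\cdot)$ is strongly convex on $D$, uniformly in $x\in D$.*

From now on $\kappa$ and $L$ denote positive constants whose values may change from line to line.

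**Lemma 2.2.** *Under (A), for all $x\in D$, $0<\alpha\le\bar\alpha$, $\varepsilon>0$ and $t\in[0,1]$,*

$$\psi(x+td)\le\psi(x)-t\Theta+L(1/\alpha+1/\varepsilon)\,t^2\|d\|^2.$$

**Proof.** Let $x_s=x+sd$ and $w\in D$. Since $w-x_s=(w-y)+(1-s)d$ and $c_i$ is convex,

$$\frac{d}{ds}g_i(x_s,w)=\langle\nabla^2c_i(x_s)(w-x_s),d\rangle\ge-L\|w-y\|\|d\|.$$

The bound on $\lambda$ and the Lipschitz continuity of $\nabla\ell$ therefore give

$$\mathcal L(x_t,w)\ge\mathcal L(x,w)+t\langle\nabla_x\ell(x,y),d\rangle-Lt^2\|d\|^2-Lt\|d\|\|w-y\|.$$

Strong convexity gives $\mathcal L(x,w)\ge-\varphi_\alpha(x)+\kappa\alpha\|w-y\|^2$, and weak duality gives $-\varphi_\alpha(x_t)\ge\min_{w\in D}\mathcal L(x_t,w)$. Minimizing the resulting quadratic in $\|w-y\|$, we get

$$\varphi_\alpha(x_t)\le\varphi_\alpha(x)-t\langle\nabla_x\ell(x,y),d\rangle+Lt^2\|d\|^2/\alpha.$$

It remains to add the inequality $v(x_t)\le(1-t)v(x)+Lt^2\|d\|^2$, divided by $\varepsilon$. □

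## 3 Solution method

The algorithm of [2] can be stated as follows.

**Algorithm**

(0) Fix $p$, numbers $\beta,\gamma,\delta,\eta\in(0,1)$, sequences $\alpha_k,\varepsilon_k\downarrow0$ and $x\in D$. Let $k=1$.

(1) Compute $y$, $d$ and $\lambda$ for $\alpha=\alpha_k$, and let $\varepsilon=\varepsilon_k$. Stop if $d=0$.

(2) Check the tests

- (T1) $\psi(x)>0$;
- (T2) $1/\varepsilon\ge\|\lambda^+\|_q+\delta$;
- (T3) $\alpha(B_h-N_h)\le(1-\eta)\psi(x)$.

(3) If a test fails, increase $k$ by one (*null step*). Otherwise replace $x$ with $x+td$ (*descent step*), where $t$ is the largest of $1,\gamma,\gamma^2,\dots$ such that

$$\psi(x+td)\le\psi(x)-\beta t^2\|d\|. \tag{4}$$

(4) Return to step 1.

An *iteration* is one execution of step 1, and a *stage* consists of the iterations with the same $k$.

Three consequences of Lemma 2.1 will be used. First, (T2) implies

$$S\ge\delta v(x),\qquad \psi(x)\ge\alpha B_h+\delta v(x),\qquad e(x)\le\psi(x)/\delta+L\alpha\|\nabla_yh(x,y)\|. \tag{5}$$

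In particular, (T2) implies (T1) when $d\ne0$. Second, (T3) is equivalent to

$$\eta\,\psi(x)\le B_f+\alpha N_h+S. \tag{6}$$

Third, (T2) always holds from some stage $k_0$ on, because $\|\lambda\|_1\le\Lambda$. A later null step can only be due to (T3), so that $\psi(x)\le L\alpha_k$. Hence

$$e(x)\le L\alpha_k\quad\text{at every null step with } k\ge k_0. \tag{7}$$

The comparison of (6) with $\Theta$ leads to the following condition.

**(H)** *$N_f\ge0$ on $D\times D$, and $B_f=0$ at every pair where $N_f=N_h=0$.*

Each of (1) and (2) implies (H). For the Euclidean regularizer $N_h\equiv0$, and (H) asks that at each pair at least one of the inequalities (1) and (2) holds.

**Theorem 3.1.** *If (H) holds, then every line search is finite and one of the following occurs: the algorithm stops at a solution; there are infinitely many null steps, and all cluster points of the corresponding iterates solve (EP); the last stage is infinite, and all cluster points of its iterates solve (EP).*

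**Proof.** We claim that $d\ne0$, $S\ge0$ and (6) imply $\Theta>0$. Otherwise $N_f=N_h=S=0$, so (H) gives $B_f=0$. Then $\psi(x)=\alpha B_h>0$ contradicts (6). By Lemma 2.1 a), every line search is therefore finite. If the algorithm stops, then $d=0$. If there are infinitely many null steps, then (7) applies.

Let $x^*$ be a cluster point of an infinite stage, and suppose it is not a solution. The inequalities $S\ge0$ and (6) pass to the limit, so $\Theta>0$ at $x^*$. Thus (4) holds strictly at $x^*$ for some $t=\gamma^s$. By continuity it holds with this $t$ near $x^*$, where $\|d\|$ is also bounded away from zero. Hence $\psi$ decreases by a fixed amount infinitely often. This is impossible, since $\psi$ never increases within a stage and is bounded on $D$. □

Adding $\langle Ax+b,y-x\rangle$ to $f$, with $A$ skew-symmetric, changes neither $N_f$ nor $B_f$. Thus (1), (2) and (H) are invariant under such perturbations, and none of them involves the $c_i$. The next result shows that, for data with Lipschitz gradients, no sufficient condition with these two features is weaker than (H).

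**Theorem 3.2.** *Suppose that $\dim D\ge2$, that $\nabla f$ and $\nabla h$ are Lipschitz continuous on $D\times D$, and that (H) fails. Fix $p,\beta,\gamma,\delta,\eta$ and $\varepsilon_1\le1$. For every sufficiently small $\alpha_1$ there are a skew-symmetric affine perturbation of $f$, a feasible set $C=\{w\in D:c_1(w)\le0\}$ satisfying the basic assumptions, and a non-solution $\bar x\in C$ at which (T1)–(T3) hold and*

$$\psi(\bar x+td)>\psi(\bar x)\qquad\text{for all } t\in(0,1].$$

*In particular, the first line search from $\bar x$ never ends.*

**Proof.** Let (H) fail at $(\bar x,\bar y)$, and evaluate all $N$'s and $B$'s at this pair. Then $d=\bar y-\bar x\ne0$. Put $\sigma=-N_f/2$. Either $N_f<0$, or $N_f=N_h=0<B_f$. In both cases $\sigma\ge0$ and $B_f+\sigma>0$, and every small $\alpha=\alpha_1$ satisfies

$$N_f+\alpha N_h+\sigma\le0,\qquad \eta(B_f+\alpha B_h+\sigma)\le B_f+\alpha N_h+\sigma. \tag{8}$$

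Choose $\bar w\in D$ such that $d$ and $d'=\bar w-\bar y$ are linearly independent. Choose $a,a'$ with $\langle a,d\rangle=\langle a',d'\rangle=1$ and $\langle a,d'\rangle=\langle a',d\rangle=0$. Define

$$c_1(w)=\langle a,w-\bar y\rangle,\qquad A=aa'^{\,T}-a'a^T,\qquad b=-\nabla_y\ell(\bar x,\bar y)-\sigma a.$$

Since $c_1(\bar x)=-1$, points of the segment $(\bar x,\hat y]$ close to $\bar x$ are strictly feasible (take $\hat y$ itself if $\hat y=\bar x$). Add $\langle b+KA(x-\bar x),y-x\rangle$ to $f$, with $K$ to be chosen.

For the perturbed problem, $\bar y$ satisfies the optimality conditions at $\bar x$ with multiplier $\sigma$. Hence $y_\alpha(\bar x)=\bar y\ne\bar x$, $S=\sigma$ and $\lambda^+=0$. Test (T2) holds, hence so does (T1), and (T3) follows from (6) and (8).

For $t\in[0,1]$, the points $x_t=\bar x+td$ and $y_t=\bar y+td'$ lie in $C=P(x_t)$. The function

$$\chi(t)=-\ell(x_t,y_t)-\langle b,y_t-x_t\rangle,$$

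with $\ell$ unperturbed, does not depend on $K$ and has a Lipschitz derivative. Moreover, $\chi(0)=\psi(\bar x)$ and $\chi'(0)=-(N_f+\alpha N_h+\sigma)\ge0$. Since $\langle A(x_t-\bar x),y_t-x_t\rangle=-t^2$,

$$\psi(x_t)\ge\chi(t)+Kt^2\ge\psi(\bar x)+(K-L)t^2.$$

Take $K>L$. □

The regularizer matters in (H). For small $\theta>0$,

$$h(x,y)=\tfrac12\|y-x\|^2\,(1+\theta\langle x,y-x\rangle)$$

is strictly convex in $y$ on the bounded set $D$, which is all the algorithm uses, and $N_h=\theta\|y-x\|^4/2$. For this regularizer (H) reduces to ∇-monotonicity, $N_f\ge0$.

We turn to the number of iterations. Besides (4), we consider the test

$$\psi(x+td)\le(1-\beta\eta t)\,\psi(x), \tag{9}$$

of the type used without penalization in [1, 11]. We assume

$$0<\inf_k\frac{\alpha_{k+1}}{\alpha_k}\le\sup_k\frac{\alpha_{k+1}}{\alpha_k}<1,\qquad \inf_k\frac{\varepsilon_k}{\alpha_k}>0. \tag{10}$$

This covers the choice $\alpha_k=3^{-k}$, $\varepsilon_k=k^{-2}$ made in [2].

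**Theorem 3.3.** *Suppose that (2), (A) and (10) hold, and let $0<\tau\le1/2$. An iterate with $e(x)\le\tau$ is reached*

*a) within $L\tau^{-3}$ iterations by the algorithm;*

*b) within $L\tau^{-2}$ iterations if (4) is replaced by (9).*

*The constant does not depend on the starting point. It depends on $f$ only through bounds on $\nabla f$ and on its Lipschitz constant.*

**Proof.** Consider the iterations before $e\le\tau$ first occurs. By (7) and (10), every stage entered has $\alpha\ge\kappa\tau$, so there are $O(\log(1/\tau))$ stages.

At a descent step write $\psi=\psi(x)$ and $u=\psi/\alpha$. By (A), $B_h\ge\kappa\|d\|^2$ and $\|\nabla_yh(x,y)\|\le L\|d\|$. Thus (5) gives

$$\|d\|^2\le L\min\{1,u\},\qquad \tau<e(x)\le L(\psi+\sqrt{\alpha\psi}). \tag{11}$$

Moreover, $\varphi_\alpha(x)\le L\|d\|$ and $c_i(x)\le-\langle\nabla c_i(x),d\rangle\le L\|d\|$. Together with (10), (11) and $\alpha\ge\kappa\tau$, this yields

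$$\kappa\tau^2/\alpha\le\psi\le L\|d\|/\alpha. \tag{12}$$

Within a stage, $u$ therefore decreases through $O(\log(1/\tau))$ intervals $[2^i,2^{i+1})$. Let $\Delta$ be the decrease of $\psi$ at a step. If $\psi/\Delta\le Q$ at all steps starting in one interval, then there are at most $1+Q$ of them.

By (2) and (6), $\Theta\ge\eta\psi$. Hence Lemma 2.2 gives

$$\psi(x+td)\le\psi-t\eta\psi+Lt^2\|d\|^2/\alpha. \tag{13}$$

a) By (13), the accepted step satisfies $t\ge\kappa\min\{1,\psi/\|d\|,\alpha\psi/\|d\|^2\}$. Since $\Delta\ge\beta t^2\|d\|$, (11) and (12) give

$$\frac\psi\Delta\le L\Big(\frac{\psi}{\|d\|}+\frac{\|d\|}{\psi}+\frac{\|d\|^3}{\alpha^2\psi}\Big)\le L\big(\tau^{-2}+\alpha^{-3}\min\{u^{-1},u^{1/2}\}\big).$$

Summing over the intervals, a stage has at most $L(\tau^{-2}\log(1/\tau)+\alpha^{-3})$ iterations. By (10), the sum over the stages is $O(\tau^{-3})$.

b) Now (13) gives $t\ge\kappa\min\{1,\alpha\psi/\|d\|^2\}$, and $\Delta\ge\beta\eta t\psi$. Hence

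$$\psi/\Delta\le L(1+\alpha^{-2}\min\{u^{-1},1\}).$$

Since $u\ge\kappa\tau^2/\alpha^2$, a stage has at most $L(\log(1/\tau)+\alpha^{-2}\log(2+\alpha/\tau))$ iterations. By (10), the sum over the stages is $O(\tau^{-2})$. □

## 4 Lower bounds

Until Theorem 4.3 we take $D=[-5,5]^2$ and the redundant constraint $c_1(x)=\|x\|^2-100$. Then $P(x)=C=D$ and $\psi=\varphi_\alpha$ on $D$, so the search direction is the same with or without linearization. Let $J$ be the rotation by $\pi/2$.

The test (4) accepts steps very close to the stability limit, and this makes the exponent 3 exact.

**Theorem 4.1.** *Let $h$ be Euclidean and fix any parameters of the algorithm. For every small $\tau$ there are $\omega\in(0,\gamma^{-1/2}]$, $\mu\in(0,1)$ and a starting point such that the algorithm applied to*

$$f(x,y)=\omega\langle Jx,y\rangle+\mu(\|y\|^2-\|x\|^2)/2$$

*needs at least $\kappa\tau^{-3}$ iterations to reach $e\le\tau$. These bifunctions satisfy (2) and (A), with bounds independent of $\tau$.*

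**Proof.** Condition (2) holds because $f(\cdot,y)$ is concave. Let $\mu=9\tau$, let $k$ be the first index with $\eta(\alpha_k+\mu)\le\mu$, and put $a=\alpha_k+\mu\in(\mu,\mu/\eta]$. Take $\tau$ so small that $\varepsilon_k\le1$, $a\le1/2$ and $1+4a<1/\gamma$.

Let $t_0$ be the largest power of $\gamma$ not exceeding $2\mu a/(1+4a)$. Define $\nu>0$, with $\nu^2\in[1,1/\gamma)$, by

$$t^*:=2\mu a/\nu^2=(1+4a)t_0.$$

Set $\omega=(\nu^2-\mu^2)^{1/2}$ and start at a point of norm $a/\nu$.

For $\|x\|\le a/\nu$ and $\alpha\ge\alpha_k$, the unconstrained minimizer of $\ell(x,\cdot)$ lies in $D$, and

$$d=-\frac{(\omega J+\mu I)x}{\alpha+\mu},\qquad \|d\|\le1,\qquad \psi(x)=\frac{\alpha+\mu}{2}\|d\|^2.$$

Thus (T3) means $\eta(\alpha+\mu)\le\mu$. The algorithm makes null steps until stage $k$, where all the tests hold and initially $\|d\|=1$. In this stage

$$\|x+td\|^2=\|x\|^2\,[1-\nu^2t(t^*-t)/a^2].$$

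A trial step $t>t_0$ exceeds $t^*$, so $x'=x+td$ has larger norm than $x$. A displacement of length $\|d\|$ from $x'$ along $-(\omega J+\mu I)x'$ stays in $D$. Hence

$$\psi(x')\ge\nu\|x'\|\|d\|-a\|d\|^2/2>\psi(x),$$

and the step is rejected. The step $t_0$ decreases $\psi$ by $2\nu^2t_0^2\|d\|^2$, so it is accepted while $\|d\|\ge1/2$. It multiplies $\|d\|^2$ by

$$1-4\nu^2t_0^2/a\ge1-16\mu^3/\eta.$$

Therefore $\|d\|\ge1/2$ during the first $3\eta/(64\mu^3)$ descent steps. Throughout them, $e(x)\ge\psi(x)\ge\mu/8>\tau$. □

These problems are tuned to $\tau$ and to the parameters. The bound of order $\tau^{-2}$ will hold on a single problem and from every starting point other than the solution. We first show that a search line cannot pass too close to the solution.

**Lemma 4.1.** *Let $h$ be $C^3$, with $\nabla^2_{yy}h$ positive definite on $D\times D$. There is $\theta_0>0$ with the following property. Let $f(x,w)=\langle Jx,w\rangle+W(x,w)$ satisfy the basic assumptions, and suppose that*

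- *$W(x,w)\ge-\theta_0\|x\|\|w-x\|$ for all $x,w\in D$;*
- *$W(x,(1-s)x-sJx/\|x\|)\le0$ for all $x\in D\setminus\{0\}$ and $s\in[0,1/3]$.*

*Then $0$ is the only solution. For $x\in D\setminus\{0\}$ and $\alpha>0$, the numbers $r=\|x\|$ and $\rho=\|d\|$ satisfy*

*a) $\kappa\min\{1,r/\alpha\}\le\rho\le L\min\{1,r/\alpha\}$ and $\kappa r\rho\le\varphi_\alpha(x)\le2r\rho$;*

*b) $e(x)\ge r/3$, and $\|x+td\|\ge\kappa r$ for all $t\in\mathbb R$.*

*The constants depend only on $h$.*

**Proof.** We have $\kappa\|w-x\|^2\le h(x,w)\le L\|w-x\|^2$ on $D\times D$. The point $w=(1-s)x-sJx/r$ lies in $D$ and satisfies $f(x,w)\le-sr$ and $\|w-x\|\le8s$. Hence $e(x)\ge r/3$, and

$$\varphi_\alpha(x)\ge\max_{0\le s\le1/3}(sr-L\alpha s^2)\ge\kappa r\min\{1,r/\alpha\}.$$

On the other hand, for $\theta_0\le1$,

$$\varphi_\alpha(x)\le-\langle Jx,d\rangle+\theta_0r\rho-\kappa\alpha\rho^2\le2r\rho-\kappa\alpha\rho^2.$$

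These inequalities and the boundedness of $D$ give a). In particular, $\varphi_\alpha(x)\ge\kappa_0r\rho$ with $\kappa_0$ independent of $\theta_0\le1$.

Choose $\theta_0=\min\{1,\kappa_0/2\}$. The distance from $0$ to the line $x+\mathbb Rd$ is then $|\langle Jx,d\rangle|/\rho\ge\kappa_0r/2$. Finally, $f(0,\cdot)\ge0$ on $D$, so $0$ is a solution. □

Fix the convex $C^2$ function

$$g(x)=\theta\max\{0,\|x\|^2-1\}^3,$$

with $\theta>0$ so small that $\|\nabla g(x)\|\le\theta_0\|x\|$ on $D$.

**Theorem 4.2.** *Let $h$ be as in Lemma 4.1, and let*

$$f(x,y)=\langle Jx,y\rangle+g(y)-g(x),$$

*which satisfies (2), (A) and $f(x,y)+f(y,x)=0$. There is $\kappa>0$ such that, for every $x^0\in D\setminus\{0\}$ and all $\tau$ below a threshold depending only on $h$, $\theta$ and $x^0$, the following holds. If*

$$x^{j+1}=x^j+t_j\,(y_{\alpha_j}(x^j)-x^j)\in D,\qquad t_j\in\mathbb R,\qquad \alpha_0\ge\alpha_1\ge\dots>0,$$

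*then $e(x^j)\le\tau$ implies $j\ge\kappa\tau^{-2}$.*

**Proof.** The function $f(\cdot,y)$ is concave. Lemma 4.1 applies because $g$ is convex, nonnegative and zero on the unit disc. Put $H(x,w)=h(x,x+w)$. Since $H(x,0)=0$ and $\nabla_wH(x,0)=0$ on $D$, Taylor's formula gives

$$\|\nabla_wH\|\le L\|w\|,\qquad \|\nabla_xH\|\le L\|w\|^2,\qquad |\langle\nabla_wH,w\rangle-2H|\le L\|w\|^3 \tag{14}$$

whenever $x,x+w\in D$.

Let $0<r=\|x\|\le R$, where $R\le1/2$ is small. The constants below do not depend on $R$ or $\alpha$. Since $\varphi_\alpha(x)\ge0$, we have $g(y)\le r\rho$, so $\|y\|\le2$ for small $R$. Hence $y$ is interior to $D$ and

$$Jx+\nabla g(y)+\alpha\nabla_wH(x,d)=0. \tag{15}$$

Lemma 4.1 gives $\alpha\rho\le Lr$, and therefore $\|\nabla g(y)\|\le Lr$.

*Effect of a step.* We claim that every $x'=x+\sigma d/\rho$ with $\|x'\|\le R$ satisfies

$$\varphi_\alpha(x')\ge(1-LR^3/r)\,\varphi_\alpha(x). \tag{16}$$

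Note that $|\sigma|\le2R$. Let $d_\vartheta=\cos\vartheta\,d+\sin\vartheta\,Jd$, and for $\|z\|\le R$ define

$$\Phi(z,\vartheta)=-\langle Jz,d_\vartheta\rangle-g(z+d_\vartheta)-\alpha H(z,d_\vartheta).$$

Since $\|z+d_\vartheta\|\le3$ and $g(z)=0$, we have $\varphi_\alpha(z)\ge\Phi(z,\vartheta)$, with equality at $(x,0)$. In particular, $\Phi(x,\cdot)$ is maximal at $0$.

Each of the three terms of $\Phi(x,\cdot)$ has second derivative bounded by $Lr\rho$. This is clear for the first. The second is a $C^2$ function of $r^2+\rho^2+2\langle x,d_\vartheta\rangle$. For the third, the bound is $L\alpha\rho^2\le Lr\rho$. Thus, for a fixed $L_1\ge1$,

$$\Phi(x,\vartheta)\ge\varphi_\alpha(x)-L_1R\rho\vartheta^2.$$

Now move $z$ from $x$ to $x'$. The first term changes by $-\sigma\rho\sin\vartheta$. By (14), the third changes by at most $LR\rho|\sigma|$. The second vanishes if $\rho\le1/2$. If $\rho>1/2$, we use $\|z+d_\vartheta\|\le\|y\|+2R$. On $D$, $\|\nabla g\|$ is a nondecreasing Lipschitz function of the norm, so $\|\nabla g(z+d_\vartheta)\|\le LR\le 2LR\rho$. In all cases,

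$$\varphi_\alpha(x')\ge\varphi_\alpha(x)-L_1R\rho\vartheta^2-\sigma\rho\sin\vartheta-LR\rho|\sigma|.$$

Choose $\vartheta=-\sigma/(4L_1R)\in[-1/2,1/2]$. Since $|\sin\vartheta|\ge|\vartheta|/2$,

$$\varphi_\alpha(x')\ge\varphi_\alpha(x)+\frac{\rho\sigma^2}{16L_1R}-LR\rho|\sigma|\ge\varphi_\alpha(x)-LR^3\rho.$$

As $\varphi_\alpha(x)\ge\kappa r\rho$, this proves (16).

*Effect of decreasing $\alpha$.* Uniqueness of $y_\alpha(x)$ gives $\partial_\alpha\varphi_\alpha(x)=-H(x,d)$. We claim that

$$|\varphi_\alpha(x)-\alpha H(x,d)|\le L\rho\,\varphi_\alpha(x).$$

If $\rho\le1/2$, then $y$ is in the unit disc and (15) gives $\varphi_\alpha(x)=\alpha(\langle\nabla_wH,d\rangle-H)$. By (14), the left-hand side is at most $L\alpha\rho^3\le Lr\rho^2\le L\rho\varphi_\alpha(x)$. If $\rho>1/2$, the claim follows from $\alpha H\le Lr\rho\le L\varphi_\alpha(x)$. Consequently, for a fixed $L_2$,

$$|\partial_\alpha\log(\alpha\varphi_\alpha(x))|\le L\rho/\alpha\le L_2R/\alpha^2.$$

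Define

$$U(x,\alpha)=\log\big(\max\{\alpha,R\}\,\varphi_\alpha(x)\big)+\frac{L_2R}{\max\{\alpha,R\}}.$$

This function is nonincreasing in $\alpha$. For $\alpha\ge R$ this follows from the last estimate, and for $\alpha\le R$ from $h\ge0$. By Lemma 4.1 a), $\varphi_\alpha(x)$ is within constant factors of $r^2/\max\{\alpha,r\}$. Hence

$$\log(\kappa r^2)\le U(x,\alpha)\le\log(LRr). \tag{17}$$

*Counting the steps.* Let $R=K\tau$, with $K>3$ to be fixed, and take $\tau$ so small that $R<\|x^0\|$ and the above estimates apply. By Lemma 4.1 b), no iterate is $0$, and $e(x^j)\le\tau$ requires $\|x^j\|\le3\tau$.

Let $j_2$ be the first index with $\|x^{j_2}\|\le3\tau$, and let $j_1-1$ be the last earlier index whose iterate has norm larger than $R$. Lemma 4.1 b) gives $\|x^{j_1}\|\ge\kappa R$. By (17),

$$U(x^{j_1},\alpha_{j_1})-U(x^{j_2},\alpha_{j_2})\ge\log(\kappa K).$$

Fix $K$ so that the right-hand side is at least $1$. For $j_1\le j<j_2$ and small $\tau$, monotonicity in $\alpha$ and (16) give

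$$U(x^{j+1},\alpha_{j+1})\ge U(x^{j+1},\alpha_j)\ge U(x^j,\alpha_j)-LK^3\tau^2.$$

Therefore $j_2-j_1\ge1/(LK^3\tau^2)$. □

Thus Theorem 3.3 b) cannot be improved by exact or nonmonotone line searches, by other nonincreasing parameter sequences, by other penalties, or by other regularizers of this class.

Lemma 4.1 also shows that, with the Euclidean regularizer, monotonicity and ∇-monotonicity together cannot replace (H), whatever step sizes are used.

**Example 4.1.** Let $h$ be Euclidean and

$$f(x,y)=\langle Jx,y\rangle+\langle\nabla g(x),y-x\rangle+\theta'\max\{0,\|y-x\|^2-9\}^2.$$

Then $N_f(x,y)=\langle\nabla^2g(x)(y-x),y-x\rangle\ge0$. A segment of length at least 3 leaves the unit disc, outside which $\nabla^2g$ is positive definite. By compactness, $\langle\nabla g(y)-\nabla g(x),y-x\rangle$ has a positive minimum over the corresponding pairs in $D\times D$. Hence $f(x,y)+f(y,x)\le0$ on $D\times D$ for small $\theta'>0$.

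Lemma 4.1 applies, since $\nabla g(x)$ is a nonnegative multiple of $x$ and its test points are within distance $8/3$ of $x$. The inequality $\varphi_\alpha(x)\ge0$ provides $r_0\in(0,1)$ such that $\|d\|\le4$ for all $\|x\|\le r_0$ and all $\alpha>0$. For these $x$ the point $y$ is interior, and the optimality condition makes $d$ parallel to $Jx$. Thus $\|x+td\|\ge\|x\|$ for all $t$.

Together with Lemma 4.1 b), this gives $\|x^j\|\ge\min\{\|x^0\|,\kappa r_0\}$ for every sequence in $D$ generated with arbitrary $\alpha_j>0$ and $t_j\in\mathbb R$. No such sequence approaches the solution unless it starts there.

The last result concerns penalization. Since the two parameters decrease together, a large multiplier forces $\alpha$ to be small long before the accuracy requires it.

**Theorem 4.3.** *Let $h$ be Euclidean, $\alpha_k=3^{-k}$ and $\varepsilon_k=k^{-2}$, and fix the other parameters. For every large integer $K$ there is a monotone affine variational inequality on $C=[-1,1]^2$, with operator coefficients bounded independently of $K$ and one quadratic constraint, such that*

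*a) the solution is unique and its multiplier is $2(K-1)^2$;*

*b) from some starting point, the first $3^K/(2K)$ iterates are at distance at least $1/2$ from $C$.*

**Proof.** Let $t_0$ be the largest power of $\gamma$ not exceeding $2\alpha_K$. Set

$$\omega=2\alpha_K/t_0\in[1,1/\gamma),\qquad \sigma=\gamma(1-\gamma)/8,\qquad M=4(K-1)^2/\sigma.$$

Take $D=[-1,1]\times[-3,3]$ and

$$f(x,y)=\omega x_1(y_1-x_1)-\sigma(y_2-x_2),\qquad c_1(x)=(x_2^2-1)/M.$$

The solution is $(0,1)$, with multiplier $M\sigma/2=2(K-1)^2$. Start at $(\gamma\alpha_K/(2\omega),\,2)$.

For $x_2\in(1,2]$, put $u=(x_2^2-1)/(2x_2)\le3/4$. Then $d_2=-u$ and $\lambda^+=M(\sigma+\alpha u)/(2x_2)$. At the starting point $\lambda^+>(K-1)^2$, so (T2) forces null steps until stage $K$. From now on $\alpha=\alpha_K$.

We have $\psi(x)=\psi_1(x_1)+\psi_2(x_2)$, where

$$\psi_1(x_1)=\max_{|s|\le1}\{\omega x_1(x_1-s)-\alpha(s-x_1)^2/2\},\qquad \psi_2(x_2)=-\sigma u-\alpha u^2/2+K^2c_1(x).$$

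The function $\psi_1$ is even and convex. If $\omega|x_1|\le\alpha$, then $d_1=-\omega x_1/\alpha$ and $\psi_1=\alpha d_1^2/2$. As $K\to\infty$, the derivative $\psi_2'$ converges uniformly on $[1,2]$ to $\sigma(x_2-1-x_2^{-2})/2$. For large $K$, therefore, $\psi_2'\le\sigma$ on $[1,2]$ and $\psi_2'\ge\sigma/4$ on $[2-2/K,2]$.

Suppose that $|x_1|=\gamma\alpha/(2\omega)$ and $x_2\in[2-1/K,2]$, so that $\|d\|\le1$. For large $K$,

$$\lambda^+\le(K-1)^2\,\frac{1+\alpha/\sigma}{1-1/(2K)}\le K^2-1,$$

and (T2) holds. By (5), $\psi(x)\ge\delta/M$, so (T1) and (T3) hold as well.

A step $t$ multiplies $x_1$ by $1-2t/t_0$. For $t=t_0/\gamma$, it increases $\psi_1$ by $\alpha(1-\gamma)/2\ge2\sigma t$. By convexity, the increase is at least $2\sigma t$ for all larger $t$. Since $\psi_2$ decreases by at most $\sigma t$, all these steps are rejected.

The step $t_0$ changes the sign of $x_1$ and decreases $\psi_2$ by at least $\sigma t_0/8\ge\beta t_0^2\|d\|$. It is therefore accepted. It preserves $|x_1|$ and reduces $x_2$ by at most $2\cdot3^{-K}$. By induction, $x_2\ge2-1/K$ during the first $3^K/(2K)$ descent steps, which proves b). □
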